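# FALSE CONVERGENCE OF A MODIFIED SQP METHOD FOR MATHEMATICAL PROGRAMS WITH REDUNDANT EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Wan's modified SQP method makes its subproblems consistent by a least squares shift. Its cluster points are stationary if the penalty parameters are eventually constant. We show that without this assumption the conclusion fails generically for redundant equality constraints. Suppose that the feasible set is a manifold whose codimension equals the rank of the constraint Jacobian, and that there is at least one redundant equation. Consider a minimizer with nonzero objective gradient at which second order sufficiency holds. If the reduced Hessian approximations are uniformly smaller than $3/2$ times the true reduced Hessian, then for generic constraints the method converges to a feasible non-KKT point from asymptotically at least half of the nearby starting points. With at least $n-1$ generic redundant equations in $n$ variables, the proportion tends to one, and no backtracking line search helps. For the constraints $X^TX=XX^T=I$, the limit is the polar factor of the starting point, for almost every starting point and every smooth objective. All results assume exact arithmetic and bounded, uniformly positive definite Hessian approximations.

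*Key words and phrases:* Sequential quadratic programming, Redundant constraints, Least squares, False convergence.

2020 *Mathematics Subject Classification.* 90C30, 90C55, 65K05.

## 1. INTRODUCTION

This paper concerns the program

$$\min\ f(x)\qquad\text{s.t.}\quad h(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^\infty$. A sequential quadratic programming (SQP) method minimizes a quadratic model of $f$ subject to $h(x)+h'(x)d=0$. This system may be inconsistent when the rows of $h'(x)$ are dependent. Following Burke and Han [3], Wan [13] replaces its right-hand side by the least squares residual and performs a line search on

$$\theta_\rho(x)=f(x)+\rho\|h(x)\|^2 .$$

We call $x$ *stationary* if $d=0$ solves the modified subproblem, that is, if

$$h'(x)^Th(x)=0,\qquad \nabla f(x)\in\operatorname{range}h'(x)^T. \tag{1.2}$$

The feasible stationary points are the KKT points. Theorem 3.3 of [13], which also allows inequalities, states that every cluster point is stationary under two assumptions. The Hessian approximations must be bounded and uniformly positive definite, and the penalty parameters must be eventually constant. The second assumption concerns the iterates rather than the problem, and it forces the subproblem multipliers to be bounded.

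We ask whether it can be removed when the dependence among the constraints is mild. Suppose that the feasible set is a manifold of codimension $c$, on which $h'$ has rank $c<m$. Then $q=m-c$ equations are redundant. An error bound holds, local minimizers have Lagrange multipliers, and $\|h\|^2$ has no infeasible critical points nearby.

Other methods handle this situation. The feasible cluster points of safeguarded augmented Lagrangian methods are KKT points; see [9] and the work of Andreani et al. described there. Stabilized SQP converges locally superlinearly under second order sufficiency [8]. For the equation $h(x)=0$ alone, Zeng [15] proved quadratic convergence of a rank-truncated Newton method.

For the least squares modification the answer is negative. Theorem 3.3 shows that for a *generic* redundant description of any such manifold, and suitable Hessian approximations, false convergence occurs arbitrarily close to a nondegenerate minimizer.

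- For Wan's line search, a nonzero objective gradient and any $q\ge1$, the limiting proportion of bad starting points is at least one half. The exact reduced Hessian is allowed.
- The proportion is one for all sufficiently short steps, if the approximations underestimate the reduced Hessian.
- The proportion is one for every backtracking line search if $q\ge n-1$. The same holds for $c=1$ with a generic fixed approximation that exceeds half the reduced Hessian.

The proof is a lower bound: the error never falls below a fixed multiple of the initial error. Remark 3.4 shows that full steps can succeed outside these cases. Theorem 3.5 gives a global example in which the limit does not depend on the objective.

Several failures of Newton-type methods are known. In the examples of Powell [10] and of Wächter and Biegler [12] the limit is infeasible; see also the analysis of Byrd, Marazzi and Nocedal [4]. Fletcher, Leyffer, Ralph and Scholtes [5] give a program with complementarity constraints on which SQP has a nonstationary limit. Andreani, Martínez, Ramos and Silva [1] identify the weakest constraint qualification under which limits of approximate KKT points are KKT points. Their result does not say whether a given algorithm produces a bad sequence when that qualification fails. We know of no earlier result that establishes false convergence for generic redundant constraints, or under an error bound from almost all nearby starting points.

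Our argument rests on an approximately conserved quantity. It is a local counterpart of the classical fact that the continuous Newton flow preserves $h/\|h\|$, as used by Smale [11].

## 2. ALGORITHM AND ITS SEARCH DIRECTION

We first recall the algorithm of [13] for (1.1), omitting its stopping test. We then compute its direction and bound its step length near the feasible set.

**Step 0.** (Initialization) Fix $\bar\rho>0$ and $\sigma,\tau\in(0,1)$. Take $x^0$ and a symmetric positive definite $B_0$, and put $k=0$.

**Step 1.** (Search direction) With $x=x^k$, let $r(x)$ be the point of least norm in $h(x)+\operatorname{range}h'(x)$. Let $d^k$ solve

$$\min\ \nabla f(x)^Td+\tfrac12d^TB_kd\qquad\text{s.t.}\quad h(x)+h'(x)d=r(x). \tag{2.1}$$

**Step 2.** (Penalty update) If $h'(x^k)d^k\ne0$, put

$$\rho_k=\bar\rho+\frac{\max\{0,\ \nabla f(x^k)^Td^k+(d^k)^TB_kd^k\}}{2\|h'(x^k)d^k\|^2}. \tag{2.2}$$

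Otherwise [13] prescribes another positive value, which will play no role here.

**Step 3.** (Line search) Let $t_k$ be the largest $t\in\{1,\tau,\tau^2,\dots\}$ with

$$\theta_{\rho_k}(x^k+td^k)\le\theta_{\rho_k}(x^k)-\sigma t(d^k)^TB_kd^k. \tag{2.3}$$

**Step 4.** (Update) Put $x^{k+1}=x^k+t_kd^k$, select $B_{k+1}$, increase $k$, and return to Step 1.

Formula (2.2) is [13, (2.6)], with the multiplier eliminated by the optimality conditions

$$\nabla f+B_kd^k+h'^T\lambda^k=0,\qquad h'^Th'd^k=-h'^Th. \tag{2.4}$$

Throughout, we keep the first assumption of [13].

**(A1)** The matrices $B_k$ are symmetric, and $\alpha I\preceq B_k\preceq\beta I$ with fixed $\alpha,\beta>0$.

A *run* is any sequence $x^{k+1}=x^k+t_kd^k$ with $d^k$ from (2.1) and $t_k\in(0,1]$. It is a *backtracking run* if all $t_k$ belong to $\{1,\tau,\tau^2,\dots\}$. Statements about runs thus apply to any merit function or filter.

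**Lemma 2.1.** *Let a run converge to $\bar x$.*

1. *If it is generated by the algorithm and $\{d^k\}$ is bounded, then $h'(\bar x)^Th(\bar x)=0$.*
2. *If $\sum t_k=\infty$ and $h'$ has constant rank in a neighborhood of $\bar x$, then $\bar x$ is stationary.*

*Proof.* Suppose that the first assertion fails. By (2.4), $\|h'(x^k)d^k\|$ and $\|d^k\|$ are eventually bounded away from zero, so $\{\rho_k\}$ is bounded. By (2.2) and (2.4),

$$\nabla\theta_{\rho_k}(x^k)^Td^k=\nabla f(x^k)^Td^k-2\rho_k\|h'(x^k)d^k\|^2\le-(d^k)^TB_kd^k.$$

Taylor's theorem now bounds $t_k$ away from zero. This contradicts $t_kd^k\to0$.

In the second assertion the pseudoinverse $h'(x)^+$ is bounded near $\bar x$. Hence $d^k$ and the least norm multipliers $\lambda^k$ are bounded. Since $\sum t_kd^k$ converges and $\sum t_k=\infty$, no linear functional of $d^k$ has a negative upper limit. By (2.4), $h'(\bar x)^Th'(\bar x)d^k\to-h'(\bar x)^Th(\bar x)$, so this limit is zero and $h'(\bar x)d^k\to0$. Then (2.4) gives $\nabla f(\bar x)^Td^k\le-\alpha\|d^k\|^2+o(1)$. Thus a subsequence of $\{d^k\}$ tends to zero, and (1.2) follows from (2.4). □

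We now require constant rank only on $M=h^{-1}(0)$. Fix $x^*\in M$, and put

$$c=\operatorname{rank}h'(x^*),\qquad p=n-c,\qquad q=m-c,\qquad T=\ker h'(x^*).$$

**(H1)** We have $c,p,q\ge1$, and near $x^*$ the set $M$ is a submanifold of dimension $p$.

**(H2)** The point $x^*$ is a KKT point, and the Hessian $H$ of the Lagrangian is positive definite on $T$.

Zeros satisfying the dimension condition in (H1) are called semiregular in [15]. The restriction of $H$ to $T$ is the Hessian of $f|_M$, so it does not depend on the multiplier.

Translate so that $x^*=0$. A rotation of $\mathbb R^m$, which does not affect (2.1)–(2.3), gives $h=(h_1,h_2)\in\mathbb R^c\times\mathbb R^q$ with $h_2'(0)=0$. Near $0$ the manifolds $M\subset h_1^{-1}(0)$ have equal dimension, so they coincide. Choose a linear map $Z:\mathbb R^n\to\mathbb R^p$ with $\|Za\|^2=a^THa$ for $a\in T$, and use the local coordinates

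$$\xi=(u,y)=(Zx,h_1(x)),\qquad x=\Psi(\xi).$$

Put $F=f\circ\Psi$. Since $h_2$ vanishes for $y=0$, there is a smooth matrix function $A$ such that

$$h_2=A(\xi)y,\qquad A(0)=0.$$

Moreover, $F_u(0)=0$ and $F_{uu}(0)=I$. For unit vectors $\omega\in\mathbb R^c$, define matrices $K$ and $E$ by

$$K(\xi,\omega)v=(A_u(\xi)v)\,\omega,\qquad E(\xi,\omega)w=(A_y(\xi)w)\,\omega .$$

Write $K_\omega$ and $E_\omega$ for their values at $\xi=0$. Then $K_\omega v$ is the mixed second derivative of $h_2$ in the directions $(v,0)$ and $(0,\omega)$, while $2E_\omega\omega$ is its second derivative in the direction $(0,\omega)$. Let $\kappa=\max_\omega\operatorname{rank}K_\omega$, and call $\omega$ *regular* if it attains this maximum.

**(H3)** We have $\kappa\ge1$, and $\operatorname{rank}h'(x)\le c+\kappa$ near $x^*$.

This holds automatically when $\kappa=\min\{p,q\}$, which is the generic case by Lemma 3.2.

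At a point with $y\ne0$ we use the notation

$$s=\|y\|,\qquad \omega=y/s,\qquad Q=I-K^+K,\qquad e=\|QF_u(\xi)\|,\qquad D=e+s,$$

where $K=K(\xi,\omega)$ and $E=E(\xi,\omega)$. The solution $d$ of (2.1) has coordinates $(v,w)=(Zd,h_1'(x)d)$.

**Lemma 2.2.** *Assume (H1)–(H3), and let $\Omega$ be a compact set of regular unit vectors. Uniformly for small $\xi$ with $y\neq0$ and $\omega\in\Omega$, we have $\operatorname{rank}K=\kappa$, $K^+=O(1)$, and*

$$w=-y+O(\|\xi\|s^2),\qquad (I-Q)v=K^+Ey+O(\|\xi\|s),\qquad Qv=-WQF_u+O(s), \tag{2.5}$$

*where $W$ is the inverse of $Q\Psi_u^TB_k\Psi_uQ$ on $\ker K$. In particular, $\|d\|=O(D)$, $D=O(\|\xi\|)$, and $s/2\le\|h'd\|\le\|h\|\le2s$.*

*Proof.* For any direction, write $w=-y+sz$ and put $\tilde A=A+sE=O(\|\xi\|)$. Differentiating $h=(y,Ay)$ gives

$$h+h'd=s\,\big(z,\ \tilde Az+Kv-Ey\big).$$

Hence $\operatorname{rank}h'=c+\operatorname{rank}K$, and (H3) gives $\operatorname{rank}K\le\kappa$. By compactness of $\Omega$, the $\kappa$-th singular value of $K$ is bounded away from zero.

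The feasible points of (2.1) are the minimizers of $\|h+h'd\|$. Put $\Pi=I-KK^+$. Minimizing first over $v$ and then over $z$ shows that they are characterized by

$$z=(I+\tilde A^T\Pi\tilde A)^{-1}\tilde A^T\Pi Ey,\qquad (I-Q)v=K^+(Ey-\tilde Az). \tag{2.6}$$

Since $z=O(\|\xi\|s)$, the first two formulas in (2.5) follow. The component $Qv$ is free, so optimality in (2.1) gives

$$Q\big(F_u+\Psi_u^TB_k(\Psi_uv+\Psi_yw)\big)=0. \tag{2.7}$$

This and (A1) yield the third formula. Finally, $\|w\|\le\|h'd\|\le\|h\|$, because $-h'd$ is an orthogonal projection of $h$. □

We shall compare these matrices at different points by Wedin's inequality [14]: if $K_1$ and $K_2$ have the same rank, then

$$\|K_1^+-K_2^+\|\le3\|K_1^+\|\,\|K_2^+\|\,\|K_1-K_2\|. \tag{2.8}$$

**Remark 2.3.** On $M$, the direction is free in all $p$ tangential dimensions. At the infeasible points of Lemma 2.2, however close to $M$, $\kappa$ of these components are $O(s)$ and do not depend on $f$.

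The next lemma shows that the line search takes short steps when approaching $M$ increases the objective.

**Lemma 2.4.** *In Lemma 2.2, suppose also that $F_y(0)^T\omega\le-\eta<0$ on $\Omega$. Then, for small $\xi$, the step length of the algorithm satisfies $t=O(D^2/s)$.*

*Proof.* Since $t\le1$, we may assume that $D^2/s$ is below any fixed small constant. By (2.5),

$$\pi:=\nabla f^Td+d^TB_kd=-F_y(0)^Ty+O(D^2+\|\xi\|s).$$

Thus $\eta s/2\le\pi=O(s)$. With $J=\|h'd\|$, formula (2.2) gives $\rho J^2=\pi/2+O(s^2)$ and $\rho=O(1/s)$. By (2.4),

$$\|h+th'd\|^2=\|h\|^2-(2t-t^2)J^2 .$$

Taylor's theorem therefore yields

$$\theta_\rho(x+td)-\theta_\rho(x)\ \ge\ t\nabla f^Td-(2t-t^2)\rho J^2-O\big((1+\rho s)t^2D^2\big)\ \ge\ \tfrac12t^2\pi-O(tD^2).$$

For an accepted step the left side is negative. Hence $t\pi=O(D^2)$. □

## 3. FALSE CONVERGENCE

Assume (H1) and (H2). Let $0<b_1\le b_2$ be constants such that

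$$b_1\,a^THa\le a^TB_ka\le b_2\,a^THa\qquad\text{for all }a\in T\text{ and all }k. \tag{3.1}$$

Such constants exist by (A1). The exact reduced Hessian corresponds to $b_1=b_2=1$.

Under (H3), define for $y\ne0$ and regular $\omega=y/\|y\|$

$$\Gamma(\xi)=K_\omega^+(K_\omega u+E_\omega y).$$

This function is continuous and positively homogeneous of degree one. Let $\mathcal C$ be the open cone on which it is defined and nonzero. The complement of $\mathcal C$ is a null set. Indeed, the nonregular directions lie in a proper algebraic set, and for each remaining $y$ the equation $\Gamma=0$ confines $u$ to a proper affine subspace.

Given a neighborhood $U$ of $x^*$, we say that a run *misses $M$ in $U$* if $x^k\notin M$ whenever $x^0,\dots,x^k\in U$.

**Lemma 3.1.** *Assume (H1)–(H3). Fix $U$ and a compact set $S\subset\mathcal C$ of unit vectors. Consider runs with $\xi^0\in\delta S$ in one of the following cases.*

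1. *The run is generated by the algorithm, $b_2<3/2$, and $F_y(0)^Ty<0$ on $S$.*
2. *We have $b_2<1$ and $t_k\le b_1$ for all $k$.*
3. *We have $c=1$ and $b_1>1/2$, and the run misses $M$ in $U$.*
4. *Every $K_\omega$ is injective, and the run misses $M$ in $U$.*

*There is a constant $C$ such that, for all small $\delta>0$, every such run satisfies*

$$\sum_kt_k\|d^k\|\le C\delta,\qquad \|x^k-x^*\|\ge\delta/C\quad\text{for all }k. \tag{3.2}$$

*The run converges to a nonstationary point. This point is feasible if $\sum t_k=\infty$ or if the run is generated by the algorithm.*

*Proof.* In cases 1 and 2, let $\Omega$ be a compact neighborhood, in the unit sphere, of the vectors $\omega$ arising from $S$. Take it small enough for Lemma 2.2 to apply, and in case 1 also Lemma 2.4. In cases 3 and 4, let $\Omega$ be the whole sphere. Constants below are independent of $\delta$, of $k$ and of the run.

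Put $\varepsilon=\delta^{1/2}$. We first show by induction that $\|\xi^k\|\le\varepsilon$ and

$$\sum_{j\le k}t_jD_j=O(\delta). \tag{3.3}$$

Since $\|\xi^{j+1}-\xi^j\|=O(t_jD_j)$, the bound (3.3) implies $\|\xi^{k+1}\|=O(\delta)\le\varepsilon$.

Drop the index, and mark the next iterate by $+$. Taylor's theorem and (2.5) give

$$u_+=u+tv,\qquad y_+=(1-t)y+O(ts^2+t^2D^2). \tag{3.4}$$

As $F_{uu}(0)=I$, it follows that

$$F_u(\xi_+)=F_u(\xi)+tv+O(ts+\varepsilon tD).$$

By (3.1), the eigenvalues of $W$ are within $O(\varepsilon)$ of $[1/b_2,1/b_1]$. Apply $Q$, and use (2.5) and $F_u(\xi_+)=O(\varepsilon)$. Provided that $y_+\ne0$, we obtain

$$e_+\le\max\{1-t/b_2,\ t/b_1-1\}\,e+C_1ts+O\big(\varepsilon tD+\varepsilon\|Q_+-Q\|\big) \tag{3.5}$$

with a fixed constant $C_1$.

*Cases 3 and 4.* Here $x_+\in U$, so $y_+\ne0$. In case 3 we have $\omega=\pm1$ and $K(\xi,-1)=-K(\xi,1)$. Thus $Q$ does not depend on $\omega$, and $Q_+-Q=O(tD)$ by (2.8). Since $t/b_1-1\le1-t(2-1/b_1)$, inequality (3.5) gives

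$$e_+\le(1-\mu t)e+C_1ts+O(\varepsilon tD),\qquad \mu=\min\{1/b_2,\,2-1/b_1\}>0.$$

In case 4 we have $Q=0$ and $e=e_+=0$, so the same inequality holds with $\mu=1$. By (3.4), $s_+\le(1-t)s+O(\varepsilon tD)$. Hence, for small $\delta$, the quantity $e+(C_1+1)s$ decreases by at least $\frac12\min\{\mu,1\}\,tD$. Summation gives (3.3).

*Cases 1 and 2.* Put $\nu=2/3$ in case 1 and $\nu=1$ in case 2, so that $1/b_2>\nu$. Define

$$\phi=\delta^{1-\nu}s^\nu .$$

We have $e_0=O(\delta)$, and $s_0/\delta$ is bounded away from zero. We can therefore choose a constant $\Lambda$ with

$$e_0\le\Lambda\phi_0,\qquad \Lambda(1/b_2-\nu)\ge C_1+1 .$$

From now on, the constants in $O(\cdot)$ may depend on $\Lambda$. Add to the induction hypothesis the conditions

$$0<s\le\delta,\qquad e\le\Lambda\phi,\qquad \|\omega-\omega^0\|\le\varepsilon .$$

They imply $s\le\phi\le\delta$ and $D\le(\Lambda+1)\phi$. In case 1, Lemma 2.4 gives

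$$t=O(\phi^2/s)=O(\delta),\qquad tD=O(\phi^3/s)=O(\delta s).$$

Thus in both cases $t\le b_1$, the number $1-t$ is bounded away from zero, and $tD=O(s)$. Now (3.4) reads $y_+=(1-t)y+O(s\,tD)$, whence

$$s_+=(1-t)s\,(1+O(tD)),\qquad \omega_+-\omega=O(tD). \tag{3.6}$$

In particular, $0<s_+\le s$ and $\omega_+\in\Omega$, and (2.8) gives $Q_+-Q=O(tD)$. Since either $\nu=1$ or $t=O(\delta)$, we also have

$$\phi_+=(1-\nu t+O(\delta t))\,\phi .$$

Consequently (3.5) yields, for small $\delta$,

$$e_+-\Lambda\phi_+\le t\phi\,\big(-\Lambda(1/b_2-\nu)+C_1+O(\varepsilon)\big)\le0 .$$

Moreover, $\phi_+\le(1-t/2)\phi$. Thus $\sum_{j\le k}t_j\phi_j\le2\delta$, which gives (3.3). By (3.6), $\|\omega_+-\omega^0\|=O(\delta)\le\varepsilon$. This completes the induction.

Next we prove the lower bound in (3.2). We now know that $\xi^k=O(\delta)$ for all $k$. In cases 1–3, consider the linear map

$$\Gamma_0(u,y)=K_{\omega^0}^+(K_{\omega^0}u+E_{\omega^0}y).$$

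Along the run, $K^+K$ and $K^+E$ differ from their values at $(0,\omega^0)$ by $O(\delta)$. This follows from (2.8), because $\omega^k-\omega^0=O(\delta)$ in cases 1 and 2, while in case 3 both matrices are even in $\omega$. By (2.5) and (3.4),

$$\Gamma_0(\xi_+)-\Gamma_0(\xi)=t(K^+Kv-K^+Ey)+O(\delta tD)=O(\delta tD).$$

In case 4, take $\Gamma_0=\Gamma=u+G(y)$, where $G(y)=K_\omega^+E_\omega y$. The function $G$ is positively homogeneous and smooth on the unit sphere, hence Lipschitz. Again,

$$\Gamma_0(\xi_+)-\Gamma_0(\xi)=t(v-G(y))+O(\delta tD)=O(\delta tD).$$

In all four cases, (3.3) gives

$$\Gamma_0(\xi^k)=\Gamma(\xi^0)+O(\delta^2).$$

Since $\|\Gamma(\xi^0)\|\ge\delta\min_S\|\Gamma\|$ and $\Gamma_0(\xi)=O(\|\xi\|)$, we obtain (3.2).

The run therefore converges to a point near $x^*$ and different from it. But $x^*$ is an isolated stationary point. If $y\ne0$, the derivative of $\|h\|^2$ in the direction $(0,y)$ is $2s^2+O(\|\xi\|s^2)>0$, so $h'^Th\ne0$. If $y=0$, stationarity implies $F_u(u,0)=0$, and hence $u=0$.

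Finally, $\sum t_ks_k<\infty$, so the limit is feasible if $\sum t_k=\infty$. For the algorithm, feasibility follows from the first part of Lemma 2.1. □

It remains to show that the hypotheses are typical. Keep $f$, the germ of $M$ at $x^*$, and $h'(x^*)$ fixed. The second derivatives $h''(x^*)$ of all maps $h$ with these data form an affine space. A property holds for *generic $h$* if it holds whenever $h''(x^*)$ lies in some open dense subset of this space. Generic pairs $(h,B)$, with $B$ symmetric positive definite, are defined in the same way.

**Lemma 3.2.** *Assume (H1) and (H2).*

1. *For generic $h$ we have $\kappa=\min\{p,q\}$, so (H3) holds.*
2. *Let $q\ge n-1$. For generic $h$, every $K_\omega$ is injective, and there is a neighborhood $U$ in which every backtracking run with $x^0\notin M$ misses $M$.*
3. *Let $c=1$ and $B_k\equiv B$. For generic $(h,B)$, there is a neighborhood $U$ in which, for almost every $x^0$, every backtracking run misses $M$.*

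*Proof.* Replacing $h_2$ by $h_2+\Xi(Zx,h_1(x))$ adds an arbitrary bilinear map $\Xi$ to $(v,\omega)\mapsto K_\omega v$. The condition that some $K_\omega$ have full rank is open and dense among bilinear maps. This proves the first assertion.

For the second, consider the bilinear maps that vanish at some pair of unit vectors $(v,\omega)$. They form a closed set, which is the projection of a manifold of dimension $pcq-q+n-2$. For $q\ge n-1$ this dimension is less than $pcq$, so the set is null. Hence, generically, every $K_\omega$ is injective, and then $D=s$.

For $t\le\tau$ and small $\xi$, (3.4) shows that $y_+\ne0$. For $t=1$, Taylor's theorem and (2.5) give

$$y_+=s^2\big(\chi(\omega)+O(\|\xi\|)\big),\qquad \chi(\omega)=\tfrac12h_1''(0)[d_\omega,d_\omega],\qquad d_\omega=\Psi'(0)(G(\omega),-\omega).$$

It suffices that $\chi$ have no zero on the unit sphere, and this is an open condition. Replacing $h_1$ by $h_1+\|h_1\|^2\zeta$, with $\zeta\in\mathbb R^c$, leaves $K_\omega$ and $d_\omega$ unchanged and adds $\zeta$ to $\chi$. The image of the sphere under $\chi$ is null in $\mathbb R^c$, so almost every $\zeta$ works.

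For the third assertion, assume $\kappa=\min\{p,q\}$. When $c=1$, the derivation of (2.6) and (2.7) remains valid with $\omega=1$ and the signed value $s=y$. Hence the direction $d(x)$, taken for $x\notin M$, extends smoothly to a neighborhood of $0$, with $d(0)=0$. Using this extension, put $\Phi_t(x)=x+td(x)$. In the coordinates $(u,y)$,

$$\Phi_t'(0)=\begin{pmatrix}I-tW_0Q_0&*\\0&1-t\end{pmatrix},$$

where $W_0$ and $Q_0$ are the values at $0$. Generically no number $\tau^{-i}$, $i\ge0$, is an eigenvalue of $W_0$: this condition is open, and it can be achieved by slightly rescaling $B$. The maps $\Phi_{\tau^i}$, $i\ge1$, are then local diffeomorphisms near $0$. One neighborhood serves for all $i$, because $\Phi_t'\to I$ uniformly as $t\to0$.

The kernel of $\Phi_1'(0)$ is spanned by a vector $a\notin T$, and $d'(0)a=-a$. By (2.5),

$$h_1(\Phi_1(x))=\tfrac12h_1''(0)[d'(0)x,d'(0)x]+O(\|x\|^3).$$

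Use a basis consisting of $a$ and a basis of $T$ to expand the Jacobian determinant of $(Z\Phi_1,h_1\circ\Phi_1)$. Its derivative at $0$ along $a$ is a nonzero multiple of $h_1''(0)[a,a]$. This number is generically nonzero. Indeed, the condition is open, and replacing $h_1$ by $h_1+\zeta h_1^2$ preserves $d'(0)$ while adding $2\zeta(h_1'(0)a)^2$ to the number.

The critical points of $\Phi_1$ near $0$ then form a hypersurface. Consequently, on a common neighborhood $U$, each $\Phi_{\tau^i}$ with $i\ge0$ pulls null sets back to null sets. Since $M$ is null and these maps have only countably many finite compositions, the assertion follows. □

The *lower density* of a set at $x^*$ is the lower limit of the proportion, in inner Lebesgue measure, that it occupies in a ball about $x^*$ whose radius tends to zero.

**Theorem 3.3.** *Assume (A1), (H1), (H2) and (3.1). The following statements hold for generic $h$. The first two hold for every $h$ satisfying (H3).*

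1. *If $\nabla f(x^*)\ne0$ and $b_2<3/2$, the algorithm converges to a feasible non-KKT point from a set of starting points of lower density at least $1/2$ at $x^*$.*
2. *If $b_2<1$, there is a set of starting points of density one from which every run with $t_k\le b_1$ converges to a nonstationary point.*
3. *If $q\ge n-1$, there is a set of starting points of density one from which every backtracking run converges to a nonstationary point.*

*The conclusion of statement 3 also holds if $c=1$, $B_k\equiv B$, $b_1>1/2$ and $(h,B)$ is generic. All these limits are feasible if $\sum t_k=\infty$ or if the run is generated by the algorithm.*

*Proof.* By Lemma 3.2, each statement falls under one case of Lemma 3.1, after removing a null set of starting points. For fixed $S$, that lemma covers all sufficiently small $\xi^0$ in the cone over $S$. By Fatou's lemma, the corresponding starting points have lower density at least the proportion of the unit ball that $\Psi'(0)^{-1}$ maps into the interior of this cone.

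The complement of $\mathcal C$ is null, so enlarging $S$ brings this proportion arbitrarily close to one. In statement 1 we must also have $F_y(0)^Ty<0$. Under $\Psi'(0)$ this is the half-space $\nabla f(x^*)^Tx<0$, so the proportion tends to $1/2$. □

**Remark 3.4.** The restrictions on the steps or on the dimensions cannot simply be dropped. Take $n=4$, $c=2$ and $q=1$, with

$$u=(x_1,x_2),\qquad y=(x_3+x_1^2,\ x_4+x_2^2),\qquad h=(y,\ u^Ty),\qquad f=\tfrac12\|u\|^2.$$

Conditions (H1)–(H3) hold at $0$. Define $B_k$ by $d^TB_kd=\frac34\|v\|^2+\|w\|^2$. Near $0$ we may take $b_1=3/4$ and $b_2=4/5$, so steps $t_k\le3/4$ fail by Theorem 3.3.

Full steps succeed. The linearized constraints are $w=-y$ and $y^Tv=0$. With $Q$ the projection onto $y^\perp$, a full step gives

$$v=-\tfrac43Qu,\qquad u_+=(I-\tfrac43Q)u,\qquad y_+=(v_1^2,v_2^2).$$

As long as $v\ne0$, the ratio $\varrho=y_1/y_2$ evolves by $\varrho_+=\varrho^{-2}$. Fix $\varrho_0\notin\{0,\pm1,\infty\}$. The projections $Q_k$ given by this recursion approach the two coordinate projections alternately. The matrices $I-\frac43Q_k$ are invertible, so for almost every $u^0$ all $v^k$ are nonzero. Products of two consecutive matrices tend to $-\frac13I$. Hence $x^k\to0$ from almost every starting point, although no iterate is feasible.

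For $c\ge2$ and $q<n-1$, we do not determine in general what the algorithm does from the half of the starting points not covered by statement 1.

The last result is global. It concerns the redundant description of the orthogonal group that Anstreicher and Wolkowicz [2] used to close duality gaps. There the SQP step reduces to Newton's iteration for the polar decomposition [6]. Matrices carry the Frobenius inner product.

**Theorem 3.5.** *Let $N\ge2$ and*

$$h(X)=(X^TX-I,\ XX^T-I),\qquad X\in\mathbb R^{N\times N}.$$

*There is a null set, depending only on $\tau$, with the following property. If $X^0$ lies outside it and has singular value decomposition $U\Sigma_0V^T$, then for every smooth $f$ and all $B_k$ satisfying (A1), every backtracking run has the form $X^k=U\Sigma_kV^T$ with $\Sigma_k$ positive diagonal, and the algorithm converges to $UV^T$.*

*These conclusions hold for every $X^0$ with distinct singular values greater than one, and then for arbitrary runs as well. If in addition $B_k=I$ and $f(X)=\|X-Y\|^2$, where $Y$ has spectral norm at most $1/2$, then the algorithm has $\rho_k=\bar\rho$ and $t_k=1$ for all $k$, and converges quadratically.*

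*Proof.* Let $X=U\operatorname{diag}(\gamma_i)V^T$ with distinct $\gamma_i>0$. A matrix $U\Delta V^T$ lies in $\ker h'(X)$ exactly when

$$\gamma_i\Delta_{ij}+\gamma_j\Delta_{ji}=0,\qquad \gamma_j\Delta_{ij}+\gamma_i\Delta_{ji}=0\qquad\text{for all }i,j.$$

These equations force $\Delta=0$. On the other hand, $d=\frac12(X^{-T}-X)$ satisfies $h(X)+h'(X)d=0$. It is therefore the only feasible point of (2.1). A step of length $t$ preserves $U$ and $V$, and replaces each $\gamma_i$ by $R_t(\gamma_i)$, where

$$R_t(\gamma)=(1-t/2)\gamma+t/(2\gamma)>0 .$$

Each finite composition $R$ of the maps $R_{\tau^i}$ is a nonconstant rational function. Hence $R(\gamma_i)=R(\gamma_j)$ with $i\ne j$ holds only on a null set of singular values, and thus of matrices. There are countably many compositions. So, for almost every $X^0$, the singular values stay distinct along every backtracking run. On $[1,\infty)$ every $R_t$ is strictly increasing and fixes $1$. Thus distinct singular values greater than one remain so along any run.

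We have $R_t(\gamma)>\gamma$ for $\gamma<1$, and $1\le R_t(\gamma)\le\gamma$ for $\gamma\ge1$. Each diagonal entry of $\Sigma_k$ is therefore eventually monotone and has a finite positive limit. So $X^k$ converges to a nonsingular $\bar X$, and $\{d^k\}$ is bounded. For the algorithm, Lemma 2.1 gives

$$0=h'(\bar X)^Th(\bar X)=4\bar X(\bar X^T\bar X-I).$$

Hence $\bar X=UV^T$.

For the last assertion, write $d=-U\operatorname{diag}(a_i)V^T$ with $a_i=(\gamma_i-1/\gamma_i)/2$. Then $0<a_i\le\gamma_i/2\le\gamma_i-(U^TYV)_{ii}$, so

$$\langle\nabla f(X),d\rangle\le-2\|d\|^2 .$$

It follows that $\rho_k=\bar\rho$ and $f(X+d)\le f(X)-\|d\|^2$. Also $\|h(X+d)\|\le\|h(X)\|$, so $t=1$ satisfies (2.3). Finally, $R_1(\gamma)-1=(\gamma-1)^2/(2\gamma)$, which gives quadratic convergence. □

In the last example, an orthogonal $X$ is a KKT point exactly when $X^TY$ is symmetric. If $Y$ has distinct positive singular values, there are only $2^N$ such points, because $Y^TY$ then has $2^N$ square roots [7]. Almost all of the stated starting points therefore lead to a non-KKT limit, with full steps and a merit function that never changes. Of the assumptions in [13], only the one that bounds the multipliers fails.
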